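# Ring Stall and Nonlinear Feedback Control of Non-Symmetric Aerial Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a vertical plane, stall can make a trajectory impossible to track. We determine when this remains true in three dimensions. The vehicle has an arbitrary shape and steady dissipative aerodynamics. Its inputs are a nonnegative thrust and the angular velocity, with no prescribed bounds. Consider an envelope of powered flight in which the zero-load direction of the airflow is unique and nondegenerate. We prove that the exactly trackable references are $C^2$-dense if and only if the loss of lift never forms a closed ring around that direction. When the absence of rings is robust to small model changes, an open dense set of references is trackable. For a class of winged vehicles with a monotone side force and arbitrarily deep stall, every reference with nondecreasing energy is trackable, unless it is in free fall at zero airspeed. A switching feedback gives global convergence to these motions when they end in steady flight. We also compute the least sideslip that allows a slow level transition of an idealized wing.

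## 1 Introduction

An aircraft can follow a trajectory exactly only if some orientation balances the forces at each instant, and only if this orientation varies continuously. Near hover or cruise, where most autopilots work, the requirement goes unnoticed. It becomes a central difficulty for tail-sitters and other vehicles that cross the stall region.

Nonlinear designs have mostly met it by choosing a favorable aerodynamic model. Thrust direction control applies when the aerodynamic force does not depend on the orientation [2]. Pucci, Hamel, Morin and Samson [1] extended it to axisymmetric bodies for which $C_D+C_L\cot\alpha$ is constant, a property called spherical equivalence. They left open the case of non-symmetric shapes and the limitations caused by stall. Later designs for winged vehicles use simplified force models [7, 8], or impose zero sideslip and restrict the reference so that the force balance can be inverted [9, 10].

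The effect of stall on tracking has been analyzed in the vertical plane. There the equilibrium angle of attack can fold, and a slow level transition from hover to cruise then requires a jump of orientation [3, 4, 6]. Even the existence of an equilibrium is delicate. Pucci [5] proves it in the plane under symmetry assumptions, shows that dissipativity alone does not suffice, and leaves the three-dimensional case open. Two questions remain: *when does a body of arbitrary shape have an equilibrium orientation?* and *which kinds of stall prevent exact tracking in space?*

In space, the force balance imposes two conditions on three angles, so that equilibria form closed curves. For an axisymmetric body these curves are spins about the thrust axis, and moving along them changes nothing. For other bodies they can lead around the stall region. We obtain the following results.

- An equilibrium with positive thrust exists in every powered flight condition, whatever the shape. This includes hover and all flight with nonzero airspeed and nondecreasing energy (Proposition 1).
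- On powered envelopes with a unique nondegenerate zero-load direction, an open set of untrackable references exists if and only if the vehicle has what we call a *ring stall* (Theorem 1).
- A class of winged vehicles, which allows camber and arbitrarily deep stall, has no ring stall when the energy is nondecreasing. Their transitions can be tracked exactly, with global convergence (Propositions 2 and 3).
- For an idealized wing, the sideslip needed in a slow transition has a sharp threshold (Proposition 4). With the airfoil data used in [4] to exhibit an untrackable transition, the threshold is about $15^\circ$.

Some ingredients have precedents. Flying sideways during a transition was proposed in [11] to reduce drag, and flight with sideslip is treated in [8]. Curves of solutions and their homotopy classes are familiar from the self-motions of redundant manipulators [12]. Such motions are also used to avoid singularities of control moment gyros [13]. The topological tools are classical [14], and the feedback is a standard cascade. To our knowledge, the ring criterion and its consequences for stall are new.

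Section 2 sets up the model. Section 3 describes the equilibria and states the main theorem. Section 4 treats winged vehicles and the feedback design, and Section 5 concludes. Proofs are collected in the appendix.

## 2 Notation and background

Vectors are identified with their coordinates, $(e_1,e_2,e_3)$ is the canonical basis, and $S(a)y=a\times y$. The columns $(\mathbf i,\mathbf j,\mathbf k)$ of $R\in SO(3)$ are the body axes. The thrust acts along $-\mathbf k$. For a winged vehicle, $\mathbf j$ lies along the span.

### 2.1 Equations of motion

We use the control model of [1]:
$$
\dot x=v,\qquad m\dot v=m\mathbf g+F_a(R,v)-TRe_3,\qquad \dot R=RS(\omega). \tag{1}
$$
The inputs are $T\ge0$ and $\omega\in\mathbb R^3$, and $g=|\mathbf g|$. The wind is constant. Positions and velocities are measured relative to the air mass.

### 2.2 Aerodynamic forces

A steady aerodynamic force has the form $F_a(R,v)=RA(R^\top v)$. Any dependence on the Mach and Reynolds numbers is contained in $A$.

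**Assumption 1 (Dissipativity).** The map $A$ is $C^1$ on $\mathbb R^3$ and smooth away from the origin, and $y\cdot A(y)<0$ for $y\neq0$.

In particular $A(0)=0$. Let $D_{\min}(V)>0$ be the least drag at speed $V>0$, that is, the minimum of $-u\cdot A(Vu)$ over unit vectors $u$.

We use the angle of attack and the sideslip angle customary for airplanes, which differ from the angles of [1]. For $z=(\alpha,\beta)$ in $\Omega:=(-\pi/2,\pi/2)^2$, set
$$
u(z)=\cos\beta\,(\sin\alpha\,e_1-\cos\alpha\,e_3)+\sin\beta\,e_2,\qquad
u_1=\cos\alpha\,e_1+\sin\alpha\,e_3,\qquad u_2=\partial_\beta u .
$$
The map $u$ parametrizes the hemisphere $u\cdot e_3<0$, and $P(z):=(u_1,u_2,-u)$ belongs to $SO(3)$. The normal force, side force and drag are
$$
N=-e_1\cdot A(Vu),\qquad Y=-e_2\cdot A(Vu),\qquad D=-u\cdot A(Vu).
$$

### 2.3 Control problem

A *reference* is a $C^3$ curve $x_r$, defined on a compact interval unless stated otherwise. It determines at each instant a *flight condition* $c=(v,f)$, with $v=\dot x_r$ and $f=m(\mathbf g-\ddot x_r)$. We write $c_r(t)=(v_r(t),f_r(t))$.

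An orientation $R$ is an *equilibrium* of $c$ if, for some $T\ge0$,
$$
G_v(R,T):=TRe_3-F_a(R,v)=f. \tag{2}
$$
Then $T=|f+F_a|$. The set of equilibria is denoted by $Z(c)$. An equilibrium is *regular* if $T>0$ and $dG_v$ is onto there. A flight condition is regular if all its equilibria are.

A reference is *trackable* if there is a $C^1$ function $R_r$ with $R_r(t)\in Z(c_r(t))$ for all $t$. It is then an exact solution of (1) with continuous inputs. It is *regularly trackable* if every $R_r(t)$ can be taken regular.

## 3 Equilibrium loops and ring stall

Call $c$ *powered* if some vector $n$ satisfies $n\cdot(f+F_a(R,v))>0$ for all $R$. This is an open condition. It holds when $v=0$ and $f\ne0$, with $n=f$. For $v\neq0$, put
$$
V=|v|,\qquad p=-f\cdot v/V,\qquad b=|f\times v|/V .
$$
Thus $pV$ is the rate of change of the mechanical energy, and $b$ is the required load normal to the path. Taking $n=-v$ shows that $c$ is powered whenever
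$$
p>-D_{\min}(V). \tag{3}
$$

A closed curve in $SO(3)$ is called *full* if it is not contractible. One complete turn about an axis is an example.

**Proposition 1.** *Under Assumption 1, every powered flight condition has an equilibrium with positive thrust. If the condition is also regular, then $Z(c)$ consists of finitely many disjoint loops, and the number of full loops is odd.*

See the appendix for the proof. The planar counterexample of [5] concerns a flight condition that violates (3).

Under (3), the loops can be computed from one scalar function. Taking the inner product of (2) with $v/V$ shows that $R^\top v=Vu(z)$ for some $z\in\Omega$, and that
$$
T=\frac{p+D}{\cos\alpha\cos\beta}. \tag{4}
$$
With this thrust, $Te_3-A(Vu)=\lambda u_1+\mu u_2-pu$. The first two components of this equality give
$$
\lambda=\frac{N}{\cos\alpha}+\frac{p+Y\sin\beta}{\cos\beta}\tan\alpha,\qquad
\mu=\frac{Y+p\sin\beta}{\cos\beta}. \tag{5}
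$$
Define the *load map* $L_{V,p}=\lambda+\mathrm i\mu:\Omega\to\mathbb C$ and the *load* $B_{V,p}=|L_{V,p}|$. The load is the force normal to the path that the air and the thrust produce together. By (4), $B\to\infty$ at the boundary of $\Omega$, locally uniformly in $(V,p)$.

Choose $Q\in SO(3)$ with $v=-VQe_3$ and $f=Q(b,0,p)^\top$. The orientations with airflow direction $z$ are parametrized by a bank angle $\varphi$, and the equilibria are given by
$$
R=Q\exp(\varphi S(e_3))P(z)^\top,\qquad e^{\mathrm i\varphi}L_{V,p}(z)=b. \tag{6}
$$
For $b>0$, the set $Z(c)$ is therefore a copy of the level set $\{B=b\}$.

A pair $(V,p)$ is *admissible* if it satisfies (3), if $L_{V,p}$ has exactly one zero $z_*$, and if $dL_{V,p}(z_*)$ is invertible. This zero-load direction is the one used in a vertical climb. It need not be the thrust axis.

Let $\mathcal H$ be the set of regular powered conditions for which $Z(c)$ is a single loop. It is open. It contains every condition $(0,f)$ with $f\ne0$, and so covers flight near hover.

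**Assumption 2 (Envelope).** The flight envelope is $\mathcal E=\mathcal H\cup\{c: v\ne0,\ (V,p)\in\mathcal P\}$, where $\mathcal P$ is an open set of admissible pairs.

**Definition.** The vehicle has a *ring stall* at an admissible pair $(V,p)$ if there are Jordan curves $\Gamma_{\rm in},\Gamma_{\rm out}\subset\Omega$, with $z_*$ strictly inside $\Gamma_{\rm in}$ and $\Gamma_{\rm in}$ strictly inside $\Gamma_{\rm out}$, such that
$$
\min_{\Gamma_{\rm in}}B_{V,p}>\max_{\Gamma_{\rm out}}B_{V,p}. \tag{7}
$$
It is *robustly free* of ring stall at $(V,p)$ if no model sufficiently $C^1$-close to $A$ on the sphere $|y|=V$ has a ring stall there.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider references whose flight conditions stay in $\mathcal E$.*

*(i) If there is a ring stall at some pair of $\mathcal P$, then on some time interval a nonempty $C^2$-open set of references is untrackable. For each of these references and each bound on the inputs, $\max_t|v-v_r|$ has a positive lower bound over all solutions of (1).*

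*(ii) If there is no ring stall in $\mathcal P$, then on every compact interval the trackable references are $C^2$-dense.*

*(iii) If the vehicle is robustly free of ring stall at every pair of $\mathcal P$, then on every compact interval the regularly trackable references form a $C^2$-open and $C^3$-dense set.*

The appendix contains the proof. Three remarks help to interpret the theorem.

1. The graph of $B$ is a bowl with its bottom at $z_*$. To increase the load steadily, the vehicle must climb out of the bowl without descending. It can go around a hill, but not around a closed ridge.
2. For an axisymmetric body with quadratic aerodynamics, $B=|k_aV^2\ell(\theta)+p\tan\theta|$. Here $\theta$ is the angle between $-\mathbf k$ and $v$, $k_a$ is the aerodynamic constant of [1], and $\ell=C_L+C_D\tan\theta$. Every decrease of this function is a ring stall, so axial symmetry is the least favorable case. Spherical equivalence excludes rings by making $\ell$ proportional to $\tan\theta$.
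3. Items (i) and (ii) give a necessary and sufficient condition for density. At a given pair, a model that is free of ring stall, but not robustly so, lies on the boundary of the open set defined by (7). For these borderline models only (ii) is claimed.

## 4 Control design

### 4.1 Reference orientation for winged vehicles

The next assumption requires regular behavior only in a band of small angles of attack. Outside this band it prescribes signs alone.

**Assumption 3 (Wing).** For each $V>0$ there are angles $-\pi/2<\alpha_-<0<\alpha_+<\pi/2$ such that, on $\Omega$:

- **W1:** $N<0$ for $\alpha\le\alpha_-$, $N>0$ for $\alpha\ge\alpha_+$, and $\partial_\alpha N>0$ for $\alpha_-<\alpha<\alpha_+$;
- **W2:** $\beta Y\ge0$ everywhere, while $\partial_\alpha Y=0$ and $\partial_\beta(Y/\cos\beta)>0$ for $\alpha_-<\alpha<\alpha_+$.

Camber, wing incidence and any number of stall peaks are allowed. The vehicles of [1] are also included, since for them $(N,Y)=k_aC_{D_0}V^2(\cos\beta\sin\alpha,\ \sin\beta)$.

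**Proposition 2.** *Under Assumptions 1 and 3, every pair with $V>0$ and $p\ge0$ is admissible and has no ring stall. Moreover:*

*(i) Every reference with $f_r\cdot v_r\le0$ and $(v_r,f_r)\neq(0,0)$ at all times is regularly trackable.*

*(ii) Suppose that this reference includes a leg of steady level flight at speed $V_c>0$. Suppose also that $N(V_c,\alpha,0)=mg\cos\alpha$ has a single solution, and that $mg$ is a regular value of $B_{V_c,0}$. Then $R_r$ can be chosen equal, throughout the leg, to the corresponding orientation with level wings and zero sideslip.*

*(iii) Suppose in addition that flow in the wing plane produces pure drag: $A(y)=-\nu(|y|)y$ when $y\cdot e_1=0$. Then (i) and (ii) need $f_r\cdot v_r\le0$ only at the instants when $f_r\times v_r=0$.*

See the appendix for the proof. Item (i) covers every level acceleration from hover, and (iii) covers every level deceleration to hover. In (ii), uniqueness means that the cruise speed lies outside the range of multiple planar equilibria. The regular value condition holds for almost every mass, by Sard's theorem.

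### 4.2 Velocity and position control

Let $x_r$ be regularly trackable on $[0,\infty)$, with $(v_r,R_r)$ eventually periodic. This includes every regularly trackable maneuver that ends in steady flight, since $R_r$ can be frozen on the last leg.

The implicit function theorem (fact F3 in the appendix) gives a $C^1$ map $\Psi(t,c)$, defined for $|c-c_r(t)|\le\delta$. It returns an equilibrium of $c$ and its positive thrust, and its orientation at $c=c_r(t)$ is $R_r(t)$. Put $\tilde x=x-x_r$ and $\tilde v=v-v_r$, and fix $\varepsilon>0$ with $(3+4m)\varepsilon<\delta$. The controller has two modes.

*Capture mode.* This mode is used until the first time at which $|\tilde v|\le\varepsilon$. Let $e=\tilde v/|\tilde v|$, let $\theta$ be the angle between $\mathbf k$ and $e$, and let $w$ be the unit vector along $\mathbf k\times e$. If $\theta\in\{0,\pi\}$, take for $w$ any unit vector orthogonal to $\mathbf k$. Apply
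$$
\omega=R^\top(e\times\dot e+\theta w),\qquad
T=\begin{cases}0,&\theta>\pi/3,\\ 2\,(|f_r+F_a|+m|\tilde v|),&\theta\le\pi/3.\end{cases} \tag{8}
$$
This angular velocity is a variant of the thrust direction law of [1].

*Tracking mode.* From then on, set
$$
\xi=-\tilde v-\frac{\varepsilon\tilde x}{\sqrt{1+|\tilde x|^2}},\qquad
(R_d,T)=\Psi\big(t,(v,f_r-m\xi)\big),\qquad
\omega=R^\top R_d\,\omega_d-\kappa r. \tag{9}
$$
Here $\dot R_d=R_dS(\omega_d)$, and $R_d^\top R=\exp S(r)$ with $|r|\le\pi$. Either sign may be chosen if $|r|=\pi$.

The derivatives $\dot e$ and $\omega_d$ are computed from (1). They do not involve $\omega$, so the laws contain no algebraic loop.

**Proposition 3.** *Let Assumption 1 hold, let the reference be as above, and let $\kappa$ be large enough. From every initial state, the feedback (8)–(9) switches at most twice and produces bounded inputs with $T\ge0$. The errors $\tilde x$, $\tilde v$ and $R_r^\top R-I$ converge exponentially to zero, with constants that depend on the initial state. The zero error is locally exponentially stable.*

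The proof, in the appendix, uses no assumption on the shape.

### 4.3 An example: the least sideslip for a transition

Consider a symmetric airfoil with smooth coefficients $C_L$ and $C_D>0$, and with thrust along the chord. Extend its planar model to space by the independence principle of swept-wing theory, according to which the spanwise flow produces no force. With $\ell=C_L+C_D\tan\alpha$, this gives
$$
N=k_aV^2\cos^2\!\beta\,\cos\alpha\;\ell(\alpha),\qquad Y=0,\qquad D=k_aV^2\cos^3\!\beta\;C_D(\alpha).
$$
This idealization violates Assumption 1 in purely spanwise flow. Equations (4)–(6) still hold for $p>0$, and
$$
B^2=\Big(k_aV^2\cos^2\!\beta\;\ell(\alpha)+\frac{p\tan\alpha}{\cos\beta}\Big)^2+p^2\tan^2\!\beta. \tag{10}
$$

Assume that the odd function $\ell$ is positive on $(0,\pi/2)$ and has one stall there: $\ell'<0$ on $(\alpha_1,\alpha_2)$ and $\ell'>0$ outside $[\alpha_1,\alpha_2]$. Write $\ell_1=\ell(\alpha_1)>\ell_2=\ell(\alpha_2)$. Consider straight level flight with constant acceleration $a>0$ from $V_0>0$ to $V_1$, where
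$$
k_aV_0^2\ell_1<mg<k_aV_1^2\ell_2 .
$$
Thus $p=ma$ and $b=mg$. We require zero sideslip at both ends.

**Proposition 4.** *Let $0\le\bar\beta<\pi/2$ and*
$$
\beta^*=\arccos\sqrt{\ell_2/\ell_1}.
$$
*If $\bar\beta>\beta^*$, then for all small $a$ the transition is regularly trackable with $|\beta|\le\bar\beta$. If $\bar\beta<\beta^*$, then for all small $a$ it is not trackable with $|\beta|\le\bar\beta$.*

See the appendix for the proof. The case $\bar\beta=0$ is the planar obstruction of [3, 4]. For the NACA 0021 airfoil, [4, Section IV] reports folds at $k_aV^2/(mg)=1.35$ and $1.45$. These numbers are $1/\ell_1$ and $1/\ell_2$, so $\beta^*\approx15^\circ$.

By (4), the thrust along the maneuver tends to $mg\,C_D/(\ell\cos\alpha)$ as $a\to0$. This is the planar equilibrium thrust at the same angle of attack.

## 5 Conclusion and perspectives

On the envelopes considered here, stall creates an open set of untrackable references exactly when it forms a ring around the zero-load direction. Planar and axisymmetric models hide this distinction, because they leave no way around the stall region. The winged vehicles of Section 4.1 have one, and can fly exact transitions.

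The model is steady, is assumed known, and ignores propeller slipstream and torque limits. Whether a given aircraft can hold the required sideslip depends on its control surfaces. A necessary and sufficient criterion also remains to be found when (3) fails, or when the zero-load direction is not unique.

## Appendix

For a powered condition $c$, define
$$
\Phi_c:SO(3)\to\mathbb S^2,\qquad \Phi_c(R)=\frac{R^\top(f+F_a(R,v))}{|f+F_a(R,v)|}.
$$
Then $Z(c)=\Phi_c^{-1}(e_3)$. Since $R^\top(f-G_v)=R^\top(f+F_a)-Te_3$, an equilibrium is regular exactly when $d\Phi_c$ is onto there. We use three standard facts.

**F1.** Regular powered conditions form an open set. Near one of them, the number of loops is constant, and each loop has a $C^1$ parametrization $\Theta(c,s)$ with $s\in\mathbb R/\mathbb Z$. This follows from compactness and the implicit function theorem. For fixed $v$, almost every powered condition $(v,f)$ is regular, by Sard's theorem applied to the smooth map $G_v$.

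**F2 (Sliding).** Suppose that $c_r(t_0)$ is regular and powered, and that two $C^1$ equilibrium orientations lie on the same loop at $t_0$. Near $t_0$ they have the form $\Theta(c_r(t),s_j(t))$, $j=1,2$. Interpolating between $s_1$ and $s_2$ joins them through regular equilibria in an arbitrarily short time.

**F3 (Local inverse).** Let $R_r$ be a regular equilibrium orientation on a compact interval, with thrust $T_r$. Use the coordinates $(\eta,T-T_r)$, where $R=R_r\exp S(\eta)$. Choose a smooth $4\times3$ matrix $J(t)$ close to the pseudoinverse of $dG_{v_r(t)}$. Put $(\eta,T-T_r)=J(t)\zeta$ and solve (2) for $\zeta$. This gives a $C^1$ regular solution $\Psi(t,c)$ for $|c-c_r(t)|\le\delta$. If the data are eventually periodic, $J$ can be chosen so too, and then $\delta$ and the bounds on $\Psi$ and $d\Psi$ are uniform in time.

### Proof of Proposition 1

Replace $f+F_a$ by $(1-s)(f+F_a)+sn$, with $0\le s\le1$. This vector never vanishes, so $\Phi_c$ is homotopic to $R\mapsto R^\top n/|n|$. For the latter map, $e_3$ is a regular value and its preimage is one full loop.

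The class of a regular preimage in $H_1(SO(3);\mathbb Z_2)=\mathbb Z_2$ is invariant under homotopy [14]. Hence a regular $Z(c)$ has an odd number of full loops. If $Z(c)$ were empty, $c$ would be regular with no loop, which is impossible. Finally, $T=|f+F_a|>0$. ∎

### Proof of Theorem 1

A *ray* is a continuous path $[0,1)\to\Omega$ that starts at $z_*$ and eventually leaves every compact set.

**Lemma 1.** *Let $(V,p)$ be admissible.*

*(a) If $b=0$, then $c\in\mathcal H$. If $b>0$, the equilibrium over $z$ is regular if and only if $\nabla B(z)\neq0$.*

*(b) Let $b>0$ be a regular value of $B$. The full loops correspond to the components of $\{B=b\}$ that enclose $z_*$. If there is one such component, some ray meets $\{B=b\}$ exactly once. If there are several, the vehicle has a ring stall.*

*Proof.* (a) Use the coordinates $(z,\varphi,p')$, where $p'=T\cos\alpha\cos\beta-D$. In these coordinates
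$$
Q^\top G_v=\big(e^{\mathrm i\varphi}L_{V,p'}(z),\ p'\big).
$$
Where $L\ne0$, this map is a submersion exactly when $\nabla B\ne0$. Where $L=0$, it is a submersion exactly when $dL$ is invertible. For $b=0$, the set $Z(c)$ is the single circle $z=z_*$.

(b) The map $P$ is defined on the contractible set $\Omega$. By (6), the loop over a level curve is therefore full exactly when $L$ has an odd winding number along that curve. By admissibility, this number is $\pm1$ if the curve encloses $z_*$, and $0$ otherwise.

The enclosing curves are nested. Call them $\Gamma_1,\Gamma_2,\dots$, starting from the inside. The other level curves bound closed discs that avoid $z_*$ and all the $\Gamma_j$. Removing these discs does not disconnect any of the regions delimited by the $\Gamma_j$.

If $\Gamma_1$ is the only enclosing curve, this gives the required ray. Otherwise, recall that $B-b$ is negative at $z_*$ and changes sign across each level curve. It is therefore positive just inside $\Gamma_2$ and negative just outside. Pushing $\Gamma_2$ slightly to each side gives (7). ∎

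A *gate* over an open set $\mathcal W$ of powered conditions is a $C^1$ map $\rho:\mathcal W\to SO(3)$ with two properties. First, $\rho(c)$ is a regular equilibrium of $c$ for every $c\in\mathcal W$. Second, whenever $c$ is regular, $\rho(c)$ lies on every full loop of $Z(c)$. The full loop is then unique.

**Lemma 2.** *A gate exists near every $c\in\mathcal H$. A gate also exists near $c$ if $(V,p)$ is admissible, $b>0$, and some ray meets $\{B=b\}$ only at one point $z_0$, where $\nabla B(z_0)\ne0$.*

*Proof.* The first claim follows from F1. For the second, let $R_0$ be the equilibrium over $z_0$. By the implicit function theorem, $R_0$ has a neighborhood $U$ such that, for $c'$ near $c$, the set $Z(c')\cap U$ is a single arc of regular equilibria. Choose a point $\rho(c')$ on this arc in a $C^1$ way.

Let $c'$ be regular and close to $c$, and mark its data with primes. Its pair is admissible, and $B'<b'$ on a fixed small disc containing $z_*$ and $z_*'$. The level curve of any full loop thus encloses $z_*$, and so meets the ray.

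Since the load tends to infinity at $\partial\Omega$ locally uniformly, these intersection points tend to $z_0$ as $c'\to c$. The corresponding equilibria tend to $R_0$. Hence every full loop meets $U$, and so contains $\rho(c')$. ∎

**Lemma 3.** *If the vehicle is robustly free of ring stall at an admissible pair $(V,p)$, then a ray as in Lemma 2 exists for every $b>0$.*

*Proof.* Put $h=B-b$ and $K=\{h=0,\ \nabla h=0\}$, a compact set. Let $I$ be the component of $\{h<0\}$ that contains $z_*$. Let $O$ be the component of $\{h>0\}$ that contains all points near $\partial\Omega$.

Suppose that $\bar I\cap\bar O$ contains a point $z_0\notin K$. Near $z_0$ the level set is an arc, with $I$ on one side and $O$ on the other. This gives the ray. We may therefore assume that $\bar I\cap\bar O\subset K$, and derive a contradiction.

Take a smooth function $\chi:\Omega\to[0,1]$ that vanishes within distance $\sigma$ of $K$, equals $1$ beyond distance $3\sigma$, and satisfies $|\nabla\chi|=O(1/\sigma)$. Take $\chi=1$ if $K$ is empty. Within distance $3\sigma$ of $K$ we have $h=O(\sigma^2)$ and $\nabla h=O(\sigma)$. Hence $h_1:=\chi h$ satisfies $\|h_1-h\|_{C^1}=O(\sigma)$.

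Let $I_1\subset I$ and $O_1\subset O$ be the corresponding components for $h_1$. They stay away from $K$, so their closures are disjoint. Their boundaries in $\Omega$ are disjoint compact subsets of $\Omega\setminus\{z_*\}$ on which $h_1=0$.

Choose a smooth function $\psi$, compactly supported in $\Omega\setminus\{z_*\}$, with $\psi=1$ on $\partial I_1$ and $\psi=-1$ on $\partial O_1$. For small $\eta>0$, set $B'=b+h_1+\eta\psi$ and
$$
A'(Vu)=A(Vu)-\Big(\frac{B'}{B}-1\Big)(\lambda u_1+\mu u_2).
$$
Extend this change to nearby speeds with a cutoff. The drag is unchanged, and the new load map is $(B'/B)L$. The pair thus remains admissible, with load $B'$. Taking first $\sigma$ and then $\eta$ small makes $A'$ arbitrarily $C^1$-close to $A$.

Every ray meets $\partial I_1$, where $B'=b+\eta$, and later meets $\partial O_1$, where $B'=b-\eta$. Pick a regular value of $B'$ between these two numbers. Every ray meets that level at least three times. By Proposition 1 and Lemma 1(b), the model $A'$ has a ring stall. This contradicts robustness. ∎

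**Item (i).** By (7), there are $b_0$ and $\eta>0$ such that $B>b_0+2\eta$ on $\Gamma_{\rm in}$ and $B<b_0-2\eta$ on $\Gamma_{\rm out}$. Choose $0<b_1<b_2$ such that $B>2b_1$ on and outside $\Gamma_{\rm in}$, and $B<b_2/2$ on and inside $\Gamma_{\rm out}$. These four inequalities persist on a neighborhood $\mathcal N\subset\mathcal P$ of $(V,p)$.

Let $\bar b(t)$ increase linearly from $b_1$ to $b_2$ on $[0,\tau]$. Fix $Q\in SO(3)$, and define a reference by
$$
v_r(0)=-VQe_3,\qquad f_r(t)=Q(\bar b(t),0,p)^\top .
$$
Its velocity varies by $O(\tau)$. For small $\tau$, this reference and all references sufficiently $C^2$-close to it therefore satisfy
$$
(V(t),p(t))\in\mathcal N,\qquad |b(t)-\bar b(t)|<\min(\eta,b_1/2).
$$

Suppose that one of them has a continuous equilibrium orientation. Its airflow direction $z(t)$ starts inside $\Gamma_{\rm in}$ and ends outside $\Gamma_{\rm out}$. It thus meets $\Gamma_{\rm in}$ at some time $t'$ and $\Gamma_{\rm out}$ at a later time $t''$. Then $\bar b(t')>b_0>\bar b(t'')$, which contradicts the growth of $\bar b$.

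For the last assertion, suppose that $v_n\to v_r$ uniformly along solutions with uniformly bounded inputs. Along a subsequence, $R_n$ converges uniformly to a continuous $R$, and $T_n$ converges weak-$*$ in $L^\infty$ to some $T\ge0$. Passing to the limit in the integral form of (1) gives $R(t)\in Z(c_r(t))$ almost everywhere. By continuity this holds everywhere, which has just been excluded.

**Item (ii).** By Proposition 1 and Lemma 1, every regular condition in $\mathcal E$ has exactly one full loop. Fix a reference. Take $\varepsilon>0$ so small that $(v_r(t),f)\in\mathcal E$ whenever $|f-f_r(t)|\le\varepsilon$. We construct a smooth function $(R,T)(t)$ whose graph lies in the open set
$$
\mathcal U=\{(t,R,T):\ T>0,\ |G_{v_r(t)}(R,T)-f_r(t)|<\varepsilon\}.
$$

By F1 and compactness, there are a subdivision $(t_l)$ and vectors $d_l$, with $|d_l|<\varepsilon$, such that $(v_r,f_r+d_l)$ is regular on $[t_{l-1},t_l]$. On each subinterval, choose a continuous equilibrium of this shifted condition on its full loop.

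At a junction $t_l$, join $f_r(t_l)+d_l$ to $f_r(t_l)+d_{l+1}$ by a smooth path $\gamma(s)$, $0\le s\le1$, in the open $\varepsilon$-ball around $f_r(t_l)$. We can take $\gamma$ transverse to $G_{v_r(t_l)}$. Indeed, by parametric transversality it suffices to add $s(1-s)q$ to the straight segment, for almost every small vector $q$. The set
$$
\{(s,R,T):\ T>0,\ G_{v_r(t_l)}(R,T)=\gamma(s)\}
$$
is then a surface whose boundary consists of the loops at $s=0$ and $s=1$. It is compact, because all the conditions involved are powered.

The boundary of each component of this surface is null-homologous in $SO(3)$ modulo 2. It therefore contains an even number of full loops. There are two full loops in all, so they belong to the same component. The two chosen equilibria can thus be joined within the slice $t=t_l$ of $\mathcal U$. Since $\mathcal U$ is open, we can traverse each junction in a short positive time and then smooth the resulting function.

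Apply this orientation and thrust in (1), starting from $(x_r(0),v_r(0))$. Then
$$
m|\dot v-\dot v_r|\le\varepsilon+|F_a(R,v)-F_a(R,v_r)|.
$$
The local Lipschitz constant of $F_a$ in $v$ does not depend on $R$. By Gronwall's inequality, $\|x-x_r\|_{C^2}=O(\varepsilon)$. The curve $x$ is $C^3$, and it is trackable by construction.

**Item (iii).** Openness follows from F3. For density, fix a reference. By Lemmas 1(a), 2 and 3, every point of $\mathcal E$ has a gate near it. Choose a subdivision $(t_l)$ and gates $\rho_l$ over open sets $\mathcal W_l\supset c_r([t_{l-1},t_l])$.

At each interior junction, add to $x_r$ the term $\frac12(t-t_l)^2\chi_l(t)a_l$. Here $a_l\in\mathbb R^3$, and the smooth cutoffs $\chi_l$ equal $1$ near $t_l$ and have disjoint supports. This leaves $v_r(t_l)$ unchanged and shifts $f_r(t_l)$ by $-ma_l$.

By F1, arbitrarily small vectors $a_l$ make all the junction conditions regular. The inclusions in $\mathcal W_l$ persist. At $t_l$, the values of $\rho_l$ and $\rho_{l+1}$ then lie on the same full loop. Following each gate on its subinterval, and joining consecutive gates by F2, gives a regular $C^1$ equilibrium orientation. ∎

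### Proof of Proposition 2

Let $p\ge0$. By (5),
$$
\lambda\cos\alpha=N+q\sin\alpha,\qquad q:=\frac{p+Y\sin\beta}{\cos\beta}\ge0 .
$$
This function is negative for $\alpha\le\alpha_-$ and positive for $\alpha\ge\alpha_+$. In between, $q$ does not depend on $\alpha$, so its derivative in $\alpha$ is positive. Hence $\{\lambda=0\}$ is a smooth graph $\alpha=\alpha_*(\beta)$ inside the band, and $\partial_\alpha\lambda>0$ on it.

In the band, $\mu$ depends only on $\beta$, with $\mu(0)=0$ and $\mu'>0$. Thus $dL$ is invertible along the graph, and $z_*=(\alpha_*(0),0)$ is the only zero of $L$. The pair is admissible.

Along the ray $\beta\mapsto(\alpha_*(\beta),\beta)$, $\beta\ge0$, the load $B=\mu$ increases strictly from $0$ to $\infty$. This excludes (7). For $b>0$, let $\rho_K(c)$ be the equilibrium over the point of this ray where $B=b$. It is regular, and it lies on the full loop whenever $c$ is regular. It depends smoothly on $c$, because that point solves $L=\mathrm ib$.

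(i) If $v_r\times f_r=0$, then $c_r\in\mathcal H$. Subdivide the time interval so that, on each closed piece, either $v_r\times f_r\neq0$ or $c_r$ stays in the domain of a gate contained in $\mathcal H$. Use $\rho_K$ on pieces of the first kind and the gate on the others. At each junction, either both sides use $\rho_K$, or the condition lies in $\mathcal H$ and F2 applies.

(ii) On the leg, $p=0$ and $b=mg$, and the flight condition is regular. Along the ray $\{\beta=0,\ \alpha\ge\alpha_*(0)\}$ we have $L=N/\cos\alpha\ge0$. The level curve of the full loop must meet this ray. It can do so only at the given solution, where $\varphi=0$ in (6). This equilibrium and $\rho_K$ thus lie on the same loop, and F2 joins them just before and just after the leg.

(iii) Whenever $v\times f\ne0$, define
$$
T=|f-\nu v|>0,\qquad \mathbf k=\frac{f-\nu v}{T},\qquad \mathbf i=\frac{v\times f}{|v\times f|},\qquad \mathbf j=\mathbf k\times\mathbf i .
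$$
Since $\mathbf i\cdot v=0$, we have $F_a=-\nu v$, and (2) holds.

Varying $T$ moves $G_v$ along $\mathbf k$. Rotating about $\mathbf i$ leaves $F_a$ unchanged and moves $G_v$ along $\mathbf j$. Rotating about $v$ moves $G_v$ along $v\times f$, that is, along $\mathbf i$. The equilibrium is therefore regular.

For $p\ge0$ it has $\alpha=0$, $\lambda=0$ and $\beta>0$, so it coincides with $\rho_K$. The proofs of (i) and (ii) now apply to this extension of $\rho_K$. ∎

### Proof of Proposition 3

In capture mode, $\frac{d}{dt}(\mathbf k\cdot e)=\theta\sin\theta$, and $\dot\theta=-\theta$. The thrust is thus zero for a time at most $\ln3$. During that time $\frac d{dt}|v|\le g$, by dissipativity. Afterwards $\cos\theta\ge1/2$, so
$$
m\frac{d}{dt}|\tilde v|\le|f_r+F_a|-T/2=-m|\tilde v| .
$$
The tracking mode therefore starts in finite time, and the inputs are bounded until then.

In tracking mode, $\tilde R=R_d^\top R$ satisfies $\dot{\tilde R}=-\kappa\tilde RS(r)$. Hence $\dot r=-\kappa r$. As long as $|\tilde v|\le3\varepsilon$, the map $\Psi$ is defined, and
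$$
\dot{\tilde v}=\xi+d,\qquad md=G_v(R_d,T)-G_v(R,T),\qquad |d|\le C|r|,
$$
where $C$ does not depend on $\kappa$. Variation of constants gives $|\tilde v|\le\varepsilon+C\pi/\kappa$. For $\kappa\ge C\pi/\varepsilon$, the bound $|\tilde v|\le2\varepsilon$ thus holds for all later times.

The function $W=\frac12|\tilde v|^2+\varepsilon\sqrt{1+|\tilde x|^2}$ satisfies
$$
\dot W=-|\tilde v|^2+\tilde v\cdot d\le-\tfrac12|\tilde v|^2+\tfrac12C^2|r|^2 .
$$
So $\tilde x$ is bounded and $\tilde v\in L^2$. Barbalat's lemma gives $\tilde v\to0$. Then $\dot{\tilde v}=-\varepsilon\tilde x/\sqrt{1+|\tilde x|^2}+o(1)$. The first term is uniformly continuous, so it must tend to zero. Hence $\tilde x\to0$.

For $d=0$, the linearized error equation is $\ddot{\tilde x}+\dot{\tilde x}+\varepsilon\tilde x=0$, which is Hurwitz. Together with $|d|\le C|r|$ and $\dot r=-\kappa r$, this gives local exponential stability. It also gives exponential convergence of every solution, since each one approaches the zero error. Finally, $\|R_d-R_r\|=O(|\tilde x|+|\tilde v|)$, and the uniform bounds in F3 keep the inputs bounded. ∎

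### Proof of Proposition 4

*Necessity.* Let $a$ be small, and consider a continuous equilibrium with $|\beta|\le\bar\beta$ and $\beta=0$ at both ends. By (10), $\alpha$ never vanishes. By symmetry we may take $\alpha>0$. The inequalities on $V_0$ and $V_1$ force $\alpha>\alpha_2$ at the start and $\alpha<\alpha_1$ at the end.

So $\alpha=\alpha_2$ at some speed $V'$, and $\alpha=\alpha_1$ at a later speed $V''>V'$. At these two points, (10) gives
$$
k_aV''^2\ell_1\cos^2\bar\beta\le mg\le k_aV'^2\ell_2+O(a).
$$
If $\bar\beta<\beta^*$, then $\ell_1\cos^2\bar\beta>\ell_2$. Since $V''>V'\ge V_0$, these inequalities fail for small $a$.

*Sufficiency.* For $0<\alpha<\pi/2$, let $\underline\ell(\alpha)=\min_{\alpha'\ge\alpha}\ell(\alpha')$. This function is continuous and nondecreasing, with range $(0,\infty)$. It satisfies $\ell_2/\ell_1\le\underline\ell/\ell\le1$, and it equals $\ell$ wherever $\underline\ell\ne\ell_2$.

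Choose a compact interval $\Delta\subset(0,\pi/2)$ such that the interior of $\underline\ell(\Delta)$ contains $mg/(k_aV^2)$ for all $V\in[V_0,V_1]$. Approximate $\underline\ell$ uniformly on $\Delta$ by a smooth function $s$ with $s'>0$ and $0<s<\underline\ell$. Since $\bar\beta>\beta^*$, a close enough approximation defines a smooth curve by
$$
\cos^2\beta(\alpha)=s(\alpha)/\ell(\alpha),\qquad 0<\beta(\alpha)<\bar\beta .
$$

Along this curve, (10) shows that $B\to k_aV^2s(\alpha)$ in $C^1(\Delta\times[V_0,V_1])$ as $a\to0$. For small $a$, the equation $B=mg$ therefore has a smooth solution $\alpha(V)$ with $\nabla B\ne0$. By (6), it defines a regular equilibrium orientation.

If $s$ is close enough to $\underline\ell$ and $a$ is small, the two ends of this solution are close to the planar equilibria at $V_0$ and $V_1$. There $\partial_\alpha B>0$, so the nearby equilibria form a graph over $(V,\beta)$. Moving on these two graphs brings $\beta$ to zero at both ends. ∎
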